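# Minimax Sample Complexity of Non-Rectangular Robust MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator samples are needed to solve a non-rectangular robust Markov decision process (RMDP) to global optimality. The state space is arbitrary, the transition kernel is linear in a parameter ranging over any $d$-dimensional convex body, and the policy class has $k$ parameters. Earlier sample bounds for this model hold only up to a non-rectangularity error that does not shrink with more data. For fixed $d$ and $k$, we prove that the minimax sample complexity without this error is $\tilde\Theta(H^{1+(d+k)/2}\epsilon^{-2})$ when $H$ is the discount horizon or the mixing time. For average reward with only the bias span bounded by $H$, it is $\tilde\Theta(H^{1+(d+k)/2}\epsilon^{-2-(d+k)/2})$. Average reward is therefore strictly harder than discounting, unlike in tabular MDPs. The upper bounds use only black-box trajectories. The lower bounds hold with a generative model, ergodic chains and a distribution mismatch coefficient of at most 2. We also give two ways to avoid the exponential dependence on dimension. A non-robust solver for randomized environments removes $k$ from the exponent. An accurate critic class with bounded coverability gives an $\tilde O(\epsilon^{-2})$ bound that is polynomial in all parameters.

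## 1 Introduction

A simulator usually has a few uncertain parameters, and each of them affects many states. An RMDP asks for a policy that performs well for every admissible value of these parameters. Classical theory assumes rectangularity, which lets the adversary choose separately at each state (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). A shared parameter violates this assumption.

Satheesh et al. (2026) study this non-rectangular problem with linear kernels, general policies and possibly infinite state spaces. They state sample bounds of order $\epsilon^{-4}$ for discounted reward and $\epsilon^{-10.5}$ for average reward. Their guarantee has an additional error $D\delta_\Xi/(1-\gamma)$, where $D$ is a mismatch coefficient and $\delta_\Xi$ measures non-rectangularity. No amount of data reduces this term.

> *RQ1: How many samples are necessary and sufficient to solve a non-rectangular RMDP with no residual error?*

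They also ask whether ergodicity can be relaxed, whether a direct average-reward analysis can avoid the cost of reducing to a discounted problem, and what the information-theoretic limits are. In tabular MDPs, both criteria cost $\tilde\Theta(H\epsilon^{-2})$ samples per state-action pair when returns are normalized to $[0,1]$ (Azar et al., 2013; Zurek & Chen, 2024).

> *RQ2: Is average reward intrinsically harder than discounting under non-rectangular uncertainty?*

### 1.1 Challenges and Contributions

The return is not convex in the kernel parameter, so local methods can miss the worst case. A Lipschitz net finds it, but multiplies the cost by order $\epsilon^{-d}$. We show instead that every $n$-step expectation is nearly a polynomial of logarithmic degree on each of $\tilde O(n^{d/2})$ cells. The cells depend only on $n$ and the uncertainty set. The difficulty is the boundary of the set, where transition probabilities may vanish and likelihood ratios are unbounded.

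For the lower bound, a chain can detect a small set of bad parameters by counting its own transitions. However, such a counter makes the mismatch coefficient large. We hide the count in a correlation with random signs, which keeps every state distribution nearly independent of the kernel parameter.

Our contributions are as follows.

- **Minimax rates.** We give matching upper and lower bounds, up to logarithms, for every convex body and all fixed $d,k$ (Theorem 7.2).
- **A separation between criteria.** With only a span bound, each parameter costs a further factor $\epsilon^{-1/2}$. The upper bound needs no ergodicity.
- **The cost of removing the residual error.** No algorithm can remove it in general with a number of samples polynomial in $d$, $H$, $D$ and $1/\epsilon$, whatever its running time (Theorem 7.1).
- **Large policy classes.** Given a solver for randomized environments, optimization over any class needs about as many additional samples as evaluating one policy (Theorem 5.2). With a critic class and coverability, all dimensions enter polynomially (Theorem 5.3).

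| Reference | Criterion | Further requirements | Residual error | Samples |
|---|---|---|---|---|
| Satheesh et al. (2026) | Discounted | Policy oracle, critic | Yes | $O(\epsilon^{-4})$ |
| Satheesh et al. (2026) | Average, ergodic | Policy oracle, critic | Yes | $O(\epsilon^{-10.5})$ |
| **Theorem 7.2** | Discounted or mixing | None | **No** | $\tilde\Theta(H^{1+\frac{d+k}2}\epsilon^{-2})$ |
| **Theorem 7.2** | Average, span only | None | **No** | $\tilde\Theta(H^{1+\frac{d+k}2}\epsilon^{-2-\frac{d+k}2})$ |
| **Theorem 5.2** | Either | $\tilde O(\epsilon^{-2})$ solver calls | **No** | As above with $k=0$ |
| **Theorem 5.3** | Discounted or mixing | Critic, coverability | **No** | $\tilde O(\mathrm{poly}\cdot\epsilon^{-2})$ |

*Table 1. Guarantees for non-rectangular RMDPs. The first two rows show only the stated dependence on $\epsilon$.*

## 2 Related Work

**Non-rectangular uncertainty.** Robust evaluation of an explicitly given finite model is NP-hard (Wiesemann et al., 2013). Li et al. (2023) give a globally convergent Langevin method whose cost is exponential in the dimension. They also give a Frank–Wolfe method with a non-rectangularity error. Satheesh et al. (2026), the closest work, carry the latter approach to general policies. We use their model but none of their results. Wang & Si (2026) study the structure of optimal history-dependent policies for average reward. We know of no earlier matching sample bounds for our problem.

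**Rectangular uncertainty.** Chen & Huang (2024) treat $s$-rectangular sets with linear kernels. Li et al. (2026) obtain $\tilde O(\epsilon^{-2})$ samples on continuous state spaces when the mixture weights are chosen separately at each state. Yang et al. (2026) determine minimax average-reward rates for tabular $(s,a)$-rectangular total-variation sets. These results rely on robust dynamic programming, which is unavailable here.

**Techniques.** Our metric is an affine-invariant form of the Dubiner metric. Dai & Prymak (2022) bound its packing numbers by a rank argument with rapidly decreasing polynomials. Lemma 4.2 is a short version of their argument, with a logarithmic loss and explicit dependence on $d$. Polynomial surrogates for parametric Markov models appear in Liu et al. (2023), and the exponent $d/2$ is familiar from universal coding (Rissanen, 1996).

We also use optimal design (Kiefer & Wolfowitz, 1960), randomized multilevel Monte Carlo (Blanchet et al., 2019), importance sampling across policies (Peshkin & Mukherjee, 2001), and the reduction of robust to average-case optimization (Chen et al., 2017). Algorithm 3 adapts SimGolf (Mhammedi et al., 2024) and the coverability argument of Xie et al. (2023). It tests residuals at a random accuracy, in the manner of Levin (1987), which gives the $\epsilon^{-2}$ rate.

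## 3 Formulation

### 3.1 Robust Average Reward MDPs

Let $\mathcal S$ be a measurable space, $\mathcal A$ a finite action set, $r:\mathcal S\times\mathcal A\to[0,1]$ a known reward, and $\rho$ an initial distribution. Policies are stationary.

**Assumption 3.1 (Linear kernels).** The known set $\Xi\subset\mathbb R^d$, $d\ge1$, is convex and compact with nonempty interior. Each $\xi\in\Xi$ defines a transition kernel $P_\xi$, and $P_\xi(E\mid s,a)$ is affine in $\xi$.

This is the model $P_\xi=\langle\phi,\xi\rangle$, written in coordinates on the affine hull of the parameter set. Our algorithms do not know $\phi$.

Fix a simplex of maximum volume in $\Xi$, with vertices $v_0,\dots,v_d$ and barycentric coordinates $b_0,\dots,b_d$. Cramer's rule and affinity give

$$|b_i(\xi)|\le1,\qquad P_\xi=\sum_{i=0}^d b_i(\xi)P_{v_i}\qquad(\xi\in\Xi).\tag{1}$$

**Assumption 3.2 (Policy class).** The set $\Theta\subset\mathbb R^k$ lies in a ball of radius $R$, and $\pi_\theta(a\mid s)\le e^{G\|\theta-\theta'\|}\pi_{\theta'}(a\mid s)$ for all $\theta,\theta',s,a$.

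For convex $\Theta$ this follows from the usual bound $\|\nabla_\theta\log\pi_\theta\|\le G$. The case $k=0$ is a single policy.

Write $P_\xi^\pi$ and $r^\pi$ for the kernel and reward induced by $\pi$. Let $J(\pi,\xi)$ be the long-run average reward, and abbreviate $J(\theta,\xi)=J(\pi_\theta,\xi)$.

**Assumption 3.3 (Horizon).** For a known $H\ge1$, one of the following holds for all policies in the class and all $\xi\in\Xi$.

- **(M) Mixing.** There is a stationary law $\mu_{\pi,\xi}$ with $\sup_s\|(P_\xi^\pi)^t(s,\cdot)-\mu_{\pi,\xi}\|_{\rm TV}\le2e^{-t/H}$ for all $t$.
- **(S) Span.** There is a measurable $h_{\pi,\xi}:\mathcal S\to[0,H]$ with $J(\pi,\xi)+h_{\pi,\xi}=r^\pi+P_\xi^\pi h_{\pi,\xi}$.

The robust value is $\Phi(\theta)=\min_{\xi\in\Xi}J(\theta,\xi)$. We call $\theta$ *$\epsilon$-optimal* if $\Phi(\theta)\ge\sup_\Theta\Phi-\epsilon$. When $k=0$, the task is instead to estimate $\Phi$ within $\epsilon$. Throughout, $\epsilon\le1/8$, the failure probability is $\beta\le1/2$, and

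$$\kappa=H\ \text{ under (M)},\qquad \kappa=H/\epsilon\ \text{ under (S)}.$$

### 3.2 Discounting and Finite-Horizon Reductions

The normalized discounted return $(1-\gamma)\mathbb E\sum_t\gamma^tr_t$ equals the average reward of the restart kernel $\gamma P_\xi+(1-\gamma)\rho$. This kernel is affine in $\xi$ and satisfies (M) with $H=1/(1-\gamma)$. All upper bounds under (M) therefore cover discounting.

We approximate $J$ using the following reward statistics.

- Under (M), let $L=0$, $n_0=1+\lceil H\ln(6/\epsilon)\rceil$ and $X_0=r_{n_0-1}$.
- Under (S), let $L=\lceil\log_2(3/\epsilon)\rceil$, $n_l=2^l\lceil H\rceil$ and $X_l=n_l^{-1}\sum_{t<n_l}r_t$ for $0\le l\le L$.

Put $n=n_L=O(\kappa\log(1/\epsilon))$ and $Z_l=X_l-X_{l-1}$, with $X_{-1}=0$.

**Lemma 3.4 (Truncation and nets).**

(a) For every policy in the class and every $\xi$, we have $|\mathbb EX_L-J|\le\epsilon/3$ and $\mathbb EZ_l^2\le18\cdot2^{-l}$.

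(b) There are finite sets $\Xi_0\subset\Xi$ and $\Theta_0\subset\Theta$ with $\log|\Xi_0|=O(d\log(dn/\epsilon))$ and $|\Theta_0|\le(1+12nGR/\epsilon)^k$. Rounding $\xi$, $\theta$, or both to these sets changes $J$ by at most $\epsilon$. The rounding does not depend on the MDP, and rounding $\xi$ does not require Assumption 3.2.

The proof is in Appendix A.

### 3.3 Sampling Model

A sample is one draw from $\rho$ or from some $P_\xi(\cdot\mid s,a)$. Algorithms 1 and 2 only run trajectories from $\rho$ with $\xi$ held fixed. Algorithm 3 also resamples transitions from a visited state.

The lower bound allows adaptive queries at any $(s,a,\xi)$. With each answer $s'$, it also reveals the likelihood ratios $P_{\xi'}(s'\mid s,a)/P_\xi(s'\mid s,a)$ for all $\xi'$. It therefore covers score-function gradient estimators.

## 4 Interpolation over Transition Kernel Parameters

An *$n$-step expectation* is a function $f(\xi)=\mathbb E_\xi^\pi Z$, where $|Z|\le1$ and $Z$ is a function of the first $n$ state-action pairs. By (1), $f$ is a polynomial of degree at most $n$. Such polynomials span a space of dimension about $n^d$. We show that about $n^{d/2}$ dimensions suffice to approximate $f$. Proofs are in Appendix B.

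### 4.1 Local Regularity

Let $\mathcal L$ be the set of affine maps $\ell:\Xi\to[0,1]$, and define

$$\varrho(x,y)=\max_{\ell\in\mathcal L}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|,\qquad \tau=\big(42(d+1)n\big)^{-1/2}.$$

**Lemma 4.1 (Local polynomial approximation).** On the ball $\{y\in\Xi:\varrho(x,y)\le\tau\}$, every $n$-step expectation is within $4^{-m}$ of its degree-$m$ Taylor polynomial at $x$.

**Lemma 4.2 (Covering).** The set $\Xi$ is covered by $N\le(c_0d^3\sqrt n\log(2n))^d$ such balls, where $c_0$ is an absolute constant.

### 4.2 A Universal Design

**Lemma 4.3 (Universal design).** For $\eta\in(0,1/2]$ there are a random index $i$ with finitely many values, points $x_i\in\Xi$, weights $W_i:\Xi\to\mathbb R$, and an integer

$$M\le\big(c_1d^3\sqrt n\,\log(2n)\log(1/\eta)\big)^d,$$

with $c_1$ absolute, that depend only on $(\Xi,n,\eta)$ and have the following property. For every $\xi\in\Xi$ and every $n$-step expectation $f$,

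$$|W_i(\xi)|\le M,\qquad \mathbb E\,W_i(\xi)^2\le M,\qquad \big|\mathbb E[W_i(\xi)f(x_i)]-f(\xi)\big|\le\eta .$$

One fixed collection of simulator settings thus evaluates all kernels, for every MDP and policy.

## 5 Algorithms

Set

$$\lambda=\frac{\epsilon}{2304(L+1)},\qquad \delta=\Big(2n\ln\frac{3(L+1)}\epsilon\Big)^{-1/2}.$$

Call $\pi$ *close* to $\pi_0$ if $e^{-\delta}\pi_0\le\pi\le e^\delta\pi_0$ pointwise. Section 6 constructs a routine $\mathrm{Estimate}(\pi_0)$ that uses $O(MH\log(1/\epsilon))$ samples in expectation. It returns a random function $\hat J$ such that

$$\mathbb E\exp\big(\pm\lambda(\hat J(\pi,\xi)-J(\pi,\xi))\big)\le e^{2\lambda\epsilon}\tag{2}$$

for every $\xi\in\Xi$ and every $\pi$ in the class that is close to $\pi_0$. Full proofs for this section are in Appendix C.

### 5.1 Global Optimization without an Oracle

Let $\Theta_1\subset\Theta$ be a $(\delta/G)$-net of size at most $(1+2GR/\delta)^k$.

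> **Algorithm 1: Global interpolation**
> 1. Set $T=\lceil\ln(2|\Theta_0||\Xi_0|/\beta)/(\lambda\epsilon)\rceil$.
> 2. For each $\theta_1\in\Theta_1$, call $\mathrm{Estimate}(\pi_{\theta_1})$ independently $T$ times.
> 3. For $(\theta,\xi)\in\Theta_0\times\Xi_0$, let $\bar J(\theta,\xi)$ be the average of the $T$ estimates from a point of $\Theta_1$ nearest to $\theta$.
> 4. Return $\hat\theta\in\arg\max_{\theta\in\Theta_0}\min_{\xi\in\Xi_0}\bar J(\theta,\xi)$.

**Theorem 5.1 (Algorithm 1).** Under Assumptions 3.1–3.3, with probability at least $1-\beta$, the output is $8\epsilon$-optimal and $\bar J$, extended by rounding, is within $4\epsilon$ of $J$ on $\Theta\times\Xi$. The expected number of samples is at most

$$(1+GR)^k\,\Lambda^{O(d+k)}\,\frac{H\kappa^{(d+k)/2}}{\epsilon^2},\qquad \Lambda=(d+k)\ln\frac{2H(1+GR)}{\epsilon\beta}.$$

**Proof sketch.** Inequality (2) gives concentration at each net point. The fine nets enter only through a union bound, so the cost is governed by $M|\Theta_1|$. We never exchange the maximum and the minimum, so no duality is needed.

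### 5.2 Arbitrary Policy Classes with a Non-Robust Solver

Let $\Pi$ be any class satisfying Assumption 3.3. Suppose that, given a distribution $\nu$ on $\Xi_0$, a solver returns $\pi\in\Pi$ maximizing $J(\pi,\nu):=\mathbb E_{\xi\sim\nu}J(\pi,\xi)$ within $\epsilon$. This is ordinary training with domain randomization. A *mixture* draws one policy at time zero and then follows it.

> **Algorithm 2: Adversarial domain randomization**
> 1. Set $T=\lceil\ln(2|\Xi_0|/\beta)/(\lambda\epsilon)\rceil$.
> 2. For $t=1,\dots,T$:
>    - Set $\nu_t(\xi)\propto\exp(-\lambda\sum_{j<t}\hat J_j(\pi_j,\xi))$ on $\Xi_0$.
>    - Obtain $\pi_t$ from the solver on $\nu_t$, and set $\hat J_t=\mathrm{Estimate}(\pi_t)$.
> 3. Return the uniform mixture of $\pi_1,\dots,\pi_T$.

**Theorem 5.2 (Algorithm 2).** Under Assumptions 3.1 and 3.3, with probability at least $1-\beta$, the worst-case return of the output is within $9\epsilon$ of that of the best mixture over $\Pi$. The algorithm makes $\tilde O(d\epsilon^{-2})$ solver calls. Outside the solver, it uses at most $\Lambda^{O(d)}H\kappa^{d/2}\epsilon^{-2}$ samples in expectation, with $\Lambda$ evaluated at $k=GR=0$.

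**Proof sketch.** The adversary runs exponential weights on noisy estimates of $J(\pi_t,\cdot)$. By (2), the noise averages out across rounds, so no single policy needs an accurate evaluation.

### 5.3 Polynomial Sample Complexity with a Critic

Assume (M) and two further conditions.

- **Critic.** A known finite class $\mathcal F$ of functions $\mathcal S\to[0,B]$, $B\ge1$, contains for each $(\theta,\xi)$ an $f$ with $\|r^{\pi_\theta}+P_\xi^{\pi_\theta}f-f-J(\theta,\xi)\|_\infty\le\epsilon$. An $\epsilon/2$-net, in sup norm, of any class containing the bias functions qualifies.
- **Coverability.** All $\mu_{\pi_\theta,\xi}$ are bounded above by one unknown measure $\mu^*$ of total mass at most a known $C_{\rm cov}$.

A *hypothesis* is a tuple $(\theta,\xi,g,f)$ in $\mathcal H=\Theta_0\times\Xi_0\times(\epsilon\mathbb Z\cap[0,1])\times\mathcal F$. Its residual is $e=r^{\pi_\theta}+P_\xi^{\pi_\theta}f-f-g$.

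Let $\tau_0\in[B,2B)$ be $8\epsilon$ times a power of two, and let $\tau_j=2^{-j}\tau_0$. With $\iota=\ln(6K|\mathcal H|/\beta)$, let $K\ge2$ be the least integer satisfying

$$2K\epsilon\ge4BC_{\rm cov}+\sqrt{44B^2C_{\rm cov}K\iota\ln K}.\tag{3}$$

> **Algorithm 3: Critic elimination.** Start with all of $\mathcal H$ and repeat at most $K$ times.
> 1. If, for each $(\theta,\xi)$, the surviving values $g$ differ by at most $20\epsilon$, take one as $\bar J(\theta,\xi)$ and return as in Algorithm 1.
> 2. Otherwise run a violating pair for $\lceil H\ln(6K/\beta)\rceil$ steps, ending at a state $s$.
> 3. Draw $j\ge0$ with probability $\frac34 4^{-j}$. If $\tau_j<8\epsilon$, go to the next round.
> 4. Draw $m_j=\lceil8(d+1)B^2\iota/\tau_j^2\rceil$ samples from each $P_{v_i}(\cdot\mid s,a)$.
> 5. Estimate each $e(s)$ from (1) and the empirical means. Delete the hypotheses with $|\hat e(s)|>\tau_j/2$.
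>
> If the rounds run out, or some pair has no survivor, return any policy.

**Theorem 5.3 (Algorithm 3).** Under Assumptions 3.1 and 3.2, (M), and the two conditions above, the output is $44\epsilon$-optimal with probability at least $1-\beta$. With $\chi=d+k+\ln(|\mathcal F|/\beta)$, the expected number of samples is

$$\tilde O\big(C_{\rm cov}B^2\chi\,(H+|\mathcal A|d^2\chi)\,\epsilon^{-2}\big).$$

Here the hidden logarithms have absolute exponents.

**Proof sketch.** A residual $e(s)$ is detected with probability of order $e(s)^2/B^2$, while the expected cost of a test depends only logarithmically on $\epsilon$. Survivors therefore have small squared residuals under past state distributions. Coverability bounds the number of rounds in which a survivor can still predict the wrong return.

## 6 Stochastic Return Estimation

### 6.1 A Multilevel Estimate for All Kernels

Take the design of Lemma 4.3 with $\eta=\epsilon/(24(L+1))$. Draw its index $i$ and, independently, a level $l\ge0$ with probability $2^{-l-1}$. If $l>L$, set $Y=0$. Otherwise run $\pi_0$ under $P_{x_i}$ for $n_l$ steps and set

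$$Y(\pi,\xi)=2^{l+1}\,W_i(\xi)\,w\,\mathbf 1\{w\le8\}\,Z_l,\qquad w=\prod_{t<n_l}\frac{\pi(a_t\mid s_t)}{\pi_0(a_t\mid s_t)}.$$

The routine $\mathrm{Estimate}(\pi_0)$ returns the average of $M$ independent copies of $Y$.

### 6.2 Sample Complexity

**Lemma 6.1.** For $\pi_0$ in the class, $\mathrm{Estimate}(\pi_0)$ satisfies (2) and uses $O(MH\log(1/\epsilon))$ samples in expectation.

The proof is in Appendix D. Under (S), the random level reaches horizon $H/\epsilon$ with trajectories of expected length $\tilde O(H)$.

## 7 Global Minimax Guarantees

Define the mismatch coefficient $D=\sup_{\theta,\xi,\xi'}\|d\mu_{\pi_\theta,\xi'}/d\mu_{\pi_\theta,\xi}\|_\infty$.

**Theorem 7.1 (Lower bound).** Let $\Xi\subset\mathbb R^d$ be any convex body, $k\ge0$, $H\ge48k+4$ and $\epsilon\le2^{-k-16}$. Under either (M) or (S), there is a policy class with $GR\le k$ for which every algorithm with success probability at least $0.9$ needs

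$$c_{d,k}\,H\kappa^{(d+k)/2}\epsilon^{-2}$$

expected samples on some instance. The constant $c_{d,k}>0$ depends only on $d$ and $k$, and $c_{d,0}\ge(c_2/d^3)^d$ for an absolute $c_2>0$.

The instances are finite, irreducible and aperiodic, with $D\le2$. The policies have bounded, Lipschitz scores and Fisher information at least $4I$. The bound for (M) also holds for discounted MDPs with $\gamma=1-1/H$.

**Proof sketch.** The policy's action frequencies select one of about $\kappa^{k/2}$ branches. Within a branch, a random walk resolves $\xi$ into about $\kappa^{d/2}$ cells, one of which may carry a loss of order $\epsilon$. Testing a cell costs order $H/\epsilon^2$ samples. To decide whether some branch has no bad cell, an algorithm must test a constant fraction of all cells. The full proof is in Appendix E.

Combining Theorem 7.1 with Theorem 5.1, run at accuracy $\epsilon/8$, gives the main result.

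**Theorem 7.2 (Minimax sample complexity).** Fix $d\ge1$, $k\ge0$, a bound $GR\ge k$, and any convex body $\Xi\subset\mathbb R^d$. For $H$ and $\epsilon$ as in Theorem 7.1, the minimax expected sample complexity at success probability $0.9$ is

$$\begin{cases}\tilde\Theta\big(H^{1+(d+k)/2}\,\epsilon^{-2}\big)&\text{for discounted reward, and for average reward under (M)},\\[2pt] \tilde\Theta\big(H^{1+(d+k)/2}\,\epsilon^{-2-(d+k)/2}\big)&\text{for average reward under (S)}.\end{cases}$$

For example, evaluating one policy against one uncertain parameter costs $\tilde\Theta(H^{3/2}\epsilon^{-2})$ with discounting and $\tilde\Theta(H^{3/2}\epsilon^{-5/2})$ under a span bound. The horizon $H/\epsilon$ that appears in discounted reductions is thus part of the true complexity, and a direct analysis cannot remove it.

Taking $k=0$ and $H$ a large multiple of $d^6$ in Theorem 7.1 gives a lower bound of $2^d$ at constant accuracy, with $D\le2$. These instances also have $C_{\rm cov}\le2$, so the critic condition in Theorem 5.3 cannot be dropped.

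## 8 Conclusion

Non-rectangular RMDPs with linear kernels can be solved globally on arbitrary state spaces. Each parameter multiplies the minimax sample complexity by $\sqrt H$ under discounting or mixing, and by $\sqrt{H/\epsilon}$ under a span bound. Ergodicity and bounded mismatch do not lower this cost. Under discounting or mixing, an accurate critic class together with coverability makes it polynomial in the dimension.

## Impact Statement

These results are theoretical. They quantify how much simulation is needed to certify a policy against model uncertainty, and any such certificate covers only the chosen uncertainty set.

## A Truncation and Nets

**Proof of Lemma 3.4.** (a) Under (M), the bias is at most $2e^{-(n_0-1)/H}\le\epsilon/3$, and $|Z_0|\le1$.

Under (S), write $h=h_{\pi,\xi}$. For $t\le m$, telescoping gives

$$\mathbb E\Big[\sum_{u=t}^{m-1}(r_u-J)\,\Big|\,s_0,a_0,\dots,s_t\Big]=h(s_t)-\mathbb E[h(s_m)\mid s_t]\in[-H,H].$$

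Hence the bias is at most $H/n_L\le\epsilon/3$. Expanding the square and applying the same bound to the cross terms gives

$$\mathbb E\Big(\sum_{t<m}(r_t-J)\Big)^2\le m+2mH\le3mH .$$

So $\mathbb E(X_l-J)^2\le3\cdot2^{-l}$. For $l\ge1$ this yields $\mathbb EZ_l^2\le2(3+6)2^{-l}$, and $|Z_0|\le1$.

(b) Partition the barycentric coordinates into cubes of side $\epsilon/(3n(d+1))$. Let $\Xi_0$ contain one point from each cube that meets $\Xi$. By (1), it has the stated size, and rounding changes each transition law by at most $\epsilon/(6n)$ in total variation.

Let $\Theta_0$ be an $\epsilon/(6nG)$-net of the stated size. By Assumption 3.2, rounding changes each action law by at most $\epsilon/(6n)$. Coupling the trajectories shows that $\mathbb EX_L$ changes by at most $\epsilon/3$. Applying (a) to both pairs finishes the proof. ∎

## B Interpolation Proofs

**Proof of Lemma 4.1.** Fix $(s,a)$. The measure $\bar P=\sum_iP_{v_i}(\cdot\mid s,a)$ has mass $d+1$. Let $\phi_i$ be the density of $P_{v_i}(\cdot\mid s,a)$ with respect to $\bar P$, so that $\phi_i\ge0$ and $\sum_i\phi_i=1$.

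The density of $P_\xi$ is $\ell_{s'}(\xi)=\sum_ib_i(\xi)\phi_i(s')$, which is at most 1 by (1). For almost every $s'$ it is nonnegative on a countable dense subset of $\Xi$, and hence on $\Xi$. Thus $\ell_{s'}\in\mathcal L$ almost everywhere.

Let $\varrho(x,y)\le\tau$, and put $p=\ell_{s'}(x)$, $\Delta=\ell_{s'}(y)-p$ and $q=p+\tau^2$. Then $|\Delta|\le\tau(2\sqrt p+\tau)$, so $\Delta^2\le5\tau^2q$. For complex $|z|\le4$, the inequality $|u|\le(|u|^2+q^2)/(2q)$ gives

$$|p+z\Delta|\le\tau^2+|q+z\Delta|\le\tau^2+q+\Delta\operatorname{Re}z+\frac{|z|^2\Delta^2}{2q}\le p+\Delta\operatorname{Re}z+42\tau^2 .$$

Integrate against $\bar P$, using $\int p\,d\bar P=1$ and $\int\Delta\,d\bar P=0$. The complex kernel $P_x+z(P_y-P_x)$ then has total variation mass at most $1+42(d+1)\tau^2=1+1/n$ at every $(s,a)$.

The polynomial $z\mapsto f(x+z(y-x))$ is an iterated integral of $Z$ against $\rho$, the policy, and at most $n$ of these kernels. Its modulus is therefore at most $(1+1/n)^n\le e$ on $|z|\le4$. By Cauchy's estimate, its $j$th coefficient has modulus at most $e4^{-j}$. The Taylor remainder at $z=1$ is at most $e\sum_{j>m}4^{-j}\le4^{-m}$. ∎

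**Proof of Lemma 4.2.** Take $N$ points at pairwise $\varrho$-distance greater than $\tau$. It suffices to bound $N$, since a maximal such set gives a cover. Put $t_0=\tau/(3d)$, and fix one of the points, $x$.

*Step 1: $d$ affine functions detect every far point.* Let $\omega(\ell)=\max\{\sqrt{\ell(x)},\tau\}$. The vectors $\nabla\ell/\omega(\ell)$, for $\ell\in\mathcal L$, form a compact spanning set. Choose $\ell_1,\dots,\ell_d$ whose vectors maximize the absolute determinant. By Cramer's rule, every other vector is a combination of these with coefficients in $[-1,1]$.

If $\varrho(x,y)>\tau$, then some $\ell$ has $|\ell(y)-\ell(x)|>\tau\omega(\ell)$. Hence some $i$ has $|\ell_i(y)-\ell_i(x)|>3t_0\omega(\ell_i)$. This forces

$$\big|\sqrt{\ell_i(y)}-\sqrt{\ell_i(x)}\big|>t_0,\tag{4}$$

since otherwise $|\ell_i(y)-\ell_i(x)|\le t_0(2\sqrt{\ell_i(x)}+t_0)\le3t_0\omega(\ell_i)$.

*Step 2: a polynomial concentrated at $x$.* Let $m=\lceil(d+3+\log_2N)/(2t_0)\rceil$. With $T_m$ the Chebyshev polynomial, define

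$$\Psi(t)=\frac{T_m(1+(t_0^2-t^2)/2)}{T_m(1+t_0^2/2)}.$$

This polynomial is even, $\Psi(0)=1$, and $|\Psi|\le1$ on $[-2,2]$. Its denominator is at least $(1+t_0)^m/2$, so $|\Psi(t)|\le2\cdot2^{-mt_0}$ for $t_0\le|t|\le2$. Set

$$p_x(y)=\prod_{i=1}^d\Big[\Psi\big(\sqrt{\ell_i(y)}-\sqrt{\ell_i(x)}\big)^2+\Psi\big(\sqrt{\ell_i(y)}+\sqrt{\ell_i(x)}\big)^2\Big].$$

Each factor is even in $\sqrt{\ell_i(y)}$, so $p_x$ is a polynomial in $y$ of degree at most $2md$. We have $p_x(x)\ge1$. At each other point $y$ of the packing, (4) gives $0\le p_x(y)\le2^{d+2}2^{-2mt_0}\le1/(2N)$.

*Step 3: rank.* The matrix $(p_x(y))$ over the packing is strictly diagonally dominant, so the $N$ polynomials are linearly independent. Thus

$$N\le\binom{2md+d}{d}\le(e(2m+1))^d.$$

It follows that $N^{1/d}=O\big((d^2/\tau)(1+\ln N^{1/d})\big)$. Hence $N^{1/d}=O((d^2/\tau)\log(d/\tau))=O(d^3\sqrt n\log(2n))$. ∎

**Proof of Lemma 4.3.** We use the Kiefer–Wolfowitz theorem in the following form. For a finite-dimensional space $V$ of continuous real functions on a compact set, there is a finitely supported probability $q$ on that set such that $L^2(q)$ induces an inner product on $V$ whose reproducing kernel satisfies $\mathsf K(x,x)\le\dim V$ everywhere.

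Let $m=\max\{d,\lceil\log_2(2/\eta)\rceil\}$. Apply the theorem to the polynomials of degree at most $m$ on each of the $N$ closed balls of Lemma 4.2. This gives $q_j$ and $\mathsf K_j$. Each space has dimension at most

$$M_0=\binom{m+d}d\le\min\{4^m,(2em/d)^d\}.$$

Assign each $\xi$ to a ball $j(\xi)$ containing it. Draw $j$ uniformly and then $x\sim q_j$. With index $i=(j,x)$, set

$$x_i=x,\qquad W_i(\xi)=N\,\mathbf 1\{j=j(\xi)\}\,\mathsf K_j(\xi,x),\qquad M=NM_0 .$$

Cauchy–Schwarz gives $|\mathsf K_j|\le M_0$, so $|W_i|\le M$. The reproducing property gives $\mathbb EW_i(\xi)^2=N\mathsf K_{j(\xi)}(\xi,\xi)\le M$ and $\mathbb E|W_i(\xi)|\le\sqrt{M_0}$.

The weights reproduce the Taylor polynomial of Lemma 4.1 exactly. The error for $f$ is therefore at most $(1+\sqrt{M_0})4^{-m}\le2^{1-m}\le\eta$. ∎

## C Algorithms

We use one observation twice. If $|\bar J-J|\le\alpha$ on $\Theta_0\times\Xi_0$, then the max-min choice $\hat\theta$ is $(2\alpha+2\epsilon)$-optimal. Indeed, for any $\theta$ with rounding $\theta'$, Lemma 3.4 gives

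$$\Phi(\hat\theta)\ge\min_{\Xi_0}\bar J(\hat\theta,\cdot)-\alpha-\epsilon\ge\min_{\Xi_0}\bar J(\theta',\cdot)-\alpha-\epsilon\ge\Phi(\theta)-2\alpha-2\epsilon.\tag{5}$$

**Proof of Theorem 5.1.** Each $\pi_\theta$ is close to the policy at its nearest point of $\Theta_1$. By (2) and Markov's inequality, each net pair satisfies $\Pr(|\bar J-J|>3\epsilon)\le2e^{-\lambda\epsilon T}$. A union bound, Lemma 3.4(b) and (5) give both accuracy claims.

The expected cost is $O(|\Theta_1|\,TMH\log(1/\epsilon))$. Here

$$T\le\Lambda^{O(1)}\epsilon^{-2},\qquad M\le\Lambda^{O(d)}\kappa^{d/2},\qquad |\Theta_1|\le(1+GR)^k\Lambda^{O(k)}\kappa^{k/2}.\qquad∎$$

**Proof of Theorem 5.2.** Abbreviate $\hat J_t(\xi)=\hat J_t(\pi_t,\xi)$, and let $S_t=|\Xi_0|^{-1}\sum_\xi\exp(-\lambda\sum_{j\le t}\hat J_j(\xi))$. Condition on the past and on $\pi_t$. By (2), Hoeffding's lemma and $\lambda\le\epsilon$,

$$\mathbb E[S_t/S_{t-1}]\le e^{2\lambda\epsilon}\sum_\xi\nu_t(\xi)e^{-\lambda J(\pi_t,\xi)}\le e^{3\lambda\epsilon-\lambda J(\pi_t,\nu_t)}.$$

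Thus $S_T\exp(\lambda\sum_tJ(\pi_t,\nu_t)-3\lambda\epsilon T)$ has mean at most 1. By Markov's inequality and the choice of $T$, with probability at least $1-\beta/2$,

$$\sum_t\hat J_t(\xi)\ge\sum_tJ(\pi_t,\nu_t)-4\epsilon T\quad\text{for all }\xi\in\Xi_0 .$$

Iterating (2) with the plus sign and taking a union bound gives, with probability at least $1-\beta/2$,

$$\sum_t\hat J_t(\xi)\le\sum_tJ(\pi_t,\xi)+3\epsilon T\quad\text{for all }\xi\in\Xi_0 .$$

The worst-case return of any mixture is at most $\sup_{\pi\in\Pi}J(\pi,\nu_t)\le J(\pi_t,\nu_t)+\epsilon$, for each $t$. Rounding $\xi$ costs one more $\epsilon$, for a total of $9\epsilon$. The costs follow from the value of $T$ and Lemma 6.1. ∎

**Proof of Theorem 5.3.** Let $\mu_t$ be the stationary law of the pair chosen in round $t$. By (M), we may replace all tested states by exact draws from the $\mu_t$, at a total cost of $\beta/3$ in probability.

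*Accuracy of the tests.* The random part of $\hat e(s)$ is a sum of independent terms. By (1), their squared ranges total at most $(d+1)B^2/m_j$. Hoeffding's inequality gives $\Pr(|\hat e-e|>\tau_j/4)\le2e^{-\iota}$. So all tests are accurate to $\tau_j/4$, except with probability $\beta/3$.

Each net pair has a hypothesis with $|g-J|\le\epsilon$ and $\|e\|_\infty\le2\epsilon$. Since $2\epsilon\le\tau_j/4$ in every test, this hypothesis always survives.

*Residuals of survivors.* Let $\tilde e=|e|\,\mathbf 1\{|e|>8\epsilon\}$, and note that $|e|\le2B$. Call a hypothesis *hit* in a round if $8\epsilon\le\tau_j<|e(s)|$. An accurate test deletes every hypothesis that is hit.

If $|e(s)|>8\epsilon$, the least $j$ with $\tau_j<|e(s)|$ has $|e(s)|\le2\tau_j$. This level has probability $\frac34\tau_j^2/\tau_0^2\ge e(s)^2/(22B^2)$. Hence the conditional probability $p_t$ of a hit in round $t$ is at least $\mu_t(\tilde e^2)/(22B^2)$.

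The process $\mathbf 1\{\text{no hit through round }t\}\exp(\sum_{j\le t}p_j)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, except with probability $\beta/3$, every hypothesis not hit before round $t$ satisfies

$$\sum_{j<t}\mu_j(\tilde e^2)\le22B^2\iota\qquad\text{for all }t.\tag{6}$$

*Termination.* Suppose that all $K$ rounds pass Step 1 without returning. In each round, the chosen pair has a survivor with $|g-J|>10\epsilon$. Let $e_t$ be its residual. Stationarity gives $\mu_t(e_t)=J-g$, so $\mu_t(\tilde e_t)>2\epsilon$.

Let $u_t=d\mu_t/d\mu^*\in[0,1]$ and $U_t=\sum_{j<t}u_j$. Pointwise,

$$\sum_tu_t\mathbf 1\{U_t<1\}\le2,\qquad \sum_t\frac{u_t^2}{U_t}\mathbf 1\{U_t\ge1\}\le2\ln K.$$

The second bound uses $x\le2\ln(1+x)$ on $[0,1]$. Split each integral according to whether $U_t<1$, and apply Cauchy–Schwarz and (6):

$$2K\epsilon<\sum_t\int u_t\tilde e_t\,d\mu^*\le4BC_{\rm cov}+\sqrt{2C_{\rm cov}\ln K}\,\sqrt{22KB^2\iota}.$$

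This contradicts (3). So the algorithm returns in Step 1 with $|\bar J-J|\le21\epsilon$, and (5) gives $44\epsilon$-optimality.

*Cost.* We have $\iota=\tilde O(\chi)$ and $K=\tilde O(C_{\rm cov}B^2\chi\epsilon^{-2})$. Since $m_j=O(d\,4^j\iota)$, a round costs $\tilde O(H+|\mathcal A|d^2\chi)$ samples in expectation. ∎

## D Stochastic Return Estimation

**Proof of Lemma 6.1.** Under $\pi$ and $P_\xi$, the variable $\ln w$ is a sum of at most $n$ increments in $[-\delta,\delta]$. Each increment $V$ satisfies $\mathbb E[e^{-V}\mid\text{past}]=1$. By Hoeffding's lemma, its conditional mean is at most $\delta^2/2$. Since $n\delta^2/2\le1$ and $\ln8>2$, Azuma's inequality gives

$$\Pr\nolimits_\xi^\pi(w>8)\le e^{-1/(2n\delta^2)}=\frac{\epsilon}{3(L+1)}.$$

*Bias.* Let

$$f_l(x)=\mathbb E_x^{\pi_0}[w\mathbf 1\{w\le8\}Z_l]=\mathbb E_x^{\pi}[\mathbf 1\{w\le8\}Z_l].$$

This is an $n$-step expectation, and $\mathbb EY=\sum_{l\le L}\mathbb E[W_i(\xi)f_l(x_i)]$. Three errors separate $\mathbb EY$ from $J(\pi,\xi)$:

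- Interpolation contributes at most $(L+1)\eta\le\epsilon/3$, by Lemma 4.3.
- Removing the indicators contributes at most $\epsilon/3$, after which the sum telescopes to $\mathbb E_\xi^\pi X_L$.
- Truncation contributes at most $\epsilon/3$, by Lemma 3.4(a).

Hence $|\mathbb EY-J(\pi,\xi)|\le\epsilon$.

*Moments.* Lemma 4.3 and Lemma 3.4(a), applied to $\pi_0$, give

$$\mathbb EY^2\le64M\sum_{l\le L}2^{l+1}\cdot18\cdot2^{-l}=2304M(L+1),\qquad |Y|\le8M2^{L+1}\le96M/\epsilon .$$

Thus $|\lambda Y/M|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and independence of the $M$ copies,

$$\mathbb Ee^{\pm\lambda\hat J}\le\exp\big(\pm\lambda\mathbb EY+2304(L+1)\lambda^2\big)=\exp(\pm\lambda\mathbb EY+\lambda\epsilon).$$

Together with the bias bound, this proves (2). Each copy uses $\sum_{l\le L}2^{-l-1}n_l=O(H\log(1/\epsilon))$ samples in expectation. ∎

## E Global Minimax Guarantees

We prove Theorem 7.1. The notation introduced here is local to this appendix.

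### E.1 The instances

Let $U=H$ under (M), and $U=2^{-k-16}H/\epsilon\ge H$ under (S). Set

$$\gamma=1-\frac1U,\qquad n=\lfloor U\rfloor,\qquad A=\gamma^{2n+2}\frac{2\gamma/H}{1/U+2\gamma/H},\qquad \Gamma=2^{k+5}\epsilon,\qquad \Delta=\frac{6\Gamma}A .$$

Since $\gamma\ge3/4$ and $\gamma^n\ge1/4$, we have $1/64\le A\le1$. Hence $20\epsilon\le\Delta\le2^{k+14}\epsilon\le1/4$.

We construct a $\gamma$-discounted MDP. Its restart version, from Section 3.2, is the average-reward instance. The two have the same $J$, and a query to the second can be simulated with at most one query to the first. Rewards are $1/2$ unless stated otherwise.

**Selecting a branch.** Let $\mathcal A=\{0,1\}^k$ and $\Theta=[1/4,3/4]^k$. In every state, $\pi_\theta$ draws independent bits with means $\theta_j$. We may take $G=4\sqrt k$ and $R=\sqrt k/4$. The score is Lipschitz, and the Fisher information is $\operatorname{diag}(1/(\theta_j(1-\theta_j)))\succeq4I$.

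During the first $n$ steps, the state records the time and the sum of the actions. For $k\ge1$, let $w=\sqrt{12k/n}\le1/2$ and

$$\mathcal I=\{1/4+jw:\ j\in\mathbb Z,\ 0\le j\le1/(2w)\}^k.$$

The mean action is rounded coordinatewise to a nearest $i\in\mathcal I$, and the chain reaches the entry state of branch $i$ at time $n$. Later actions have no effect. Let $q_\theta(i)$ be the probability of branch $i$.

By Hoeffding's inequality, the mean action is at sup-distance less than $w/2$ from $\theta$, except with probability $2ke^{-6k}\le2^{-k-6}$. Therefore:

- (i) If $\theta=i\in\mathcal I$, then $q_\theta(i)\ge1-2^{-k-6}$.
- (ii) For every $\theta$, some set of at most $2^k$ branches has probability at least $3/4$.

One known branch $i_0$ is *safe*. Its entry state is absorbing, with reward $1/2-5\epsilon\gamma^{-n}$. The other $N_{\rm br}\ge\frac12(n/(48k))^{k/2}$ branches are *ordinary*. For $k=0$ there is one ordinary branch and no safe branch.

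**Inside an ordinary branch.** Let $m=\lceil8d\sqrt n\rceil$ and $K=\lfloor n/(4d^2m)\rfloor+1$, so that $K\ge\sqrt n/(36d^3)$. Divide the torus $\mathbb Z_{Km}^d$ into $K^d$ cubes of side $m$, and write $[u]$ for the cube containing $u$. Define the set of shifts

$$\mathcal C=\{\lfloor n/(2d)\rfloor+jm:\ 0\le j<K\}^d .$$

For each $u$, the map $c\mapsto[u+c]$ is injective on $\mathcal C$.

The branch has a large finite set of labels $\omega\in\{1,\dots,\Omega\}$. For each label and cube $b$ there is a hidden sign $y_\omega(b)\in\{\pm1\}$. The branch is either *blank* or *planted* with a shift $c\in\mathcal C$. It has three stages.

1. **Entry.** Draw $u$ and $\omega$ uniformly. Draw $\zeta\in\{\pm1\}$ with mean $0$ if the branch is blank, and with mean $y_\omega([u+c])/3$ if it is planted. Move to the walking state $(0,u,\omega,\zeta)$.
2. **Walking.** For $t<n$, move from $(t,u,\omega,\zeta)$ to $(t+1,u+e_j,\omega,\zeta)$ with probability $p_j(\xi)=(2+b_j(\xi))/(4d)$, for $j=1,\dots,d$. Here $e_j$ is the $j$th unit vector. With the remaining probability, only $t$ increases. From $t=n$, move to the paying state $(u,\omega,\zeta,z)$, where $z$ is a fair bit.
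3. **Paying.** The reward is $z$. Put $\sigma=\zeta y_\omega([u])$. At each step, with probability $2/H$, redraw $z$ from $\mathrm{Bernoulli}(1/2-\Delta\sigma)$. Nothing else changes.

By (1), these are valid kernels that are affine in $\xi$. Only the walking steps depend on $\xi$, and their law is known. The likelihood ratios therefore reveal nothing beyond the observed transition.

### E.2 Verifying the assumptions

Every state is reachable under every $(\theta,\xi)$, so the restart chain is irreducible and aperiodic. It satisfies (M) when $U=H$.

From any state of the discounted MDP, the expected reward after $j$ steps is within $\Delta+\frac12(1-2/H)^j$ of $1/2$. The unnormalized value function $V$ therefore has span at most $2\Delta U+H/2$. For the choice of $U$ under (S), this is at most $H$. Since $V$ solves the Poisson equation of the restart chain, (S) holds.

After $t$ walking steps with displacement $X_t$ in a planted branch, the density of $(u,\omega,\zeta)$ relative to the uniform law is

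$$1+\tfrac13\,\zeta\,\mathbb E\,y_\omega([u-X_t+c])\in[2/3,4/3].$$

In a blank branch it is 1. All other factors in the probability of a state are independent of $\xi$. Hence $D\le2$.

### E.3 A good answer yields a test

Write $1/2-J(\theta,\xi)=\sum_iq_\theta(i)\,\mathrm{loss}_i(\xi)$. The safe branch has loss $5\epsilon$.

In an ordinary branch, paying starts at time $2n+2$. After $j$ further steps, the mean of $z$ given $\sigma$ is $1/2-\Delta\sigma(1-(1-2/H)^j)$. Summing with discounts gives $\mathrm{loss}_i(\xi)=A\Delta\,\mathbb E_\xi\sigma$. This is zero for a blank branch. For a planted branch,

$$\mathrm{loss}_i(\xi)=2\Gamma\,\mathbb E\big[y_\omega([u+c])\,y_\omega([u+X_n])\big]\le2\Gamma,\tag{7}$$

where $u$ and $\omega$ are uniform and independent of the displacement $X_n\in\mathbb Z^d$.

Let $c$ have indices $j_1,\dots,j_d$. Define $\xi_c$ by $b_l(\xi_c)=4dj_lm/n\in[0,1/d]$ for $l=1,\dots,d$. This point lies in the simplex, and hence in $\Xi$. Under $\xi_c$, the $l$th coordinate of $X_n$ is binomial with mean within 1 of $c_l$. Therefore

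$$\Pr\big([u+c]\ne[u+X_n]\big)\le\frac{\mathbb E\|X_n-c\|_1}m\le\frac{2d\sqrt n}m\le\frac14 .$$

By (7), $\mathrm{loss}_i(\xi_c)\ge\Gamma$, whatever the signs are.

Now draw all signs independently and uniformly. For large $\Omega$, with probability at least $0.99$, all correlations $\Omega^{-1}\sum_\omega y_\omega(b)y_\omega(b')$ with $b\ne b'$ have modulus at most $\epsilon/(8\Gamma)$. On this event, (7) gives $\mathrm{loss}_i(\xi)\ge-\epsilon/4$ for all $i$ and $\xi$.

Let $\mathbb P_*$ be the prior under which every ordinary branch is planted with an independent uniform shift. Let $\mathbb P_i$ be the same prior with branch $i$ blank.

If $k=0$, the worst-case loss is at least $32\epsilon$ under $\mathbb P_*$ and zero under $\mathbb P_i$. An $\epsilon$-accurate estimate distinguishes the two.

If $k\ge1$, the following holds on the event above.

- Under $\mathbb P_*$, the choice $\theta=i_0$ has worst-case loss at most $5\epsilon+2\Gamma2^{-k-6}=6\epsilon$, by (i). If $q_\theta(i_0)\le1/2$, then by (ii) some ordinary branch has probability at least $2^{-k-2}$. The worst-case loss of $\theta$ is then at least $8\epsilon-\epsilon/4$. So every $\epsilon$-optimal $\theta$ has $q_\theta(i_0)>1/2$.
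- Under $\mathbb P_i$, the choice $\theta=i$ has worst-case loss at most $\epsilon$. If $q_\theta(i_0)>1/2$, the loss of $\theta$ is at least $5\epsilon/2-\epsilon/4$. So every $\epsilon$-optimal $\theta$ has $q_\theta(i_0)\le1/2$.

In both cases, a successful algorithm yields a test that accepts with probability at least $0.89$ under $\mathbb P_*$ and at most $0.11$ under each $\mathbb P_i$.

### E.4 The test needs many samples

Suppose the algorithm uses at most $Q$ expected samples on every instance. Under $\mathbb P_*$, some ordinary branch $i$ receives at most $Q/N_{\rm br}$ expected queries. Let $Q'=10Q/N_{\rm br}$, and make the test reject rather than exceed $Q'$ queries in that branch. By Markov's inequality, it now accepts with probability at least $0.79$ under $\mathbb P_*$, and still at most $0.11$ under $\mathbb P_i$. Everything outside branch $i$ has the same law under both priors, so we treat it as independent internal randomness of the test.

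Next modify the entry of branch $i$ so that it draws $\omega$ uniformly among the labels that have not appeared in any query or answer for that branch. This changes each acceptance probability by at most $Q'^2/\Omega$, which is at most $0.05$ for large $\Omega$.

In the modified experiment, let $\mathbb Q_\circ$ be the law of the transcript when the branch is blank, and $\mathbb Q_c$ its law when the shift is $c$. Both are averaged over the signs. The acceptance probabilities still differ by more than $1/2$. Convexity of total variation and the inequalities of Pinsker and Jensen give

$$\sum_{c\in\mathcal C}\mathrm{KL}(\mathbb Q_\circ\,\|\,\mathbb Q_c)\ge K^d/2.\tag{8}$$

We bound the left side by the chain rule. Given the signs, the likelihood of a transcript is a product of factors, each involving at most one sign. So the signs remain independent under every posterior. Consider the next query after a fixed history.

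- **Entry.** The label is new, so its signs are still uniform. The answer has the same law under $\mathbb Q_\circ$ and every $\mathbb Q_c$.
- **Walking.** The answer has a known law.
- **Paying, at $(u,\omega,\zeta,z)$.** The law of the answer depends only on the posterior of $y_\omega([u])$. This posterior is the same under $\mathbb Q_\circ$ and $\mathbb Q_c$, unless $\omega$ was returned by an entry query with a position $u_\omega$ satisfying $[u]=[u_\omega+c]$. Each label is returned at most once, so this happens for at most one $c$.

For that one $c$, both probabilities of flipping $z$ lie in $[1/(2H),3/(2H)]$, and they differ by at most $4\Delta/H$. The Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ shows that the query contributes at most $64\Delta^2/H$.

The left side of (8) is therefore at most $64Q'\Delta^2/H$, and

$$Q\ge\frac{N_{\rm br}K^dH}{1280\,\Delta^2}.$$

Finally, substitute the bound on $N_{\rm br}$, together with $K\ge\sqrt n/(36d^3)$, $\Delta\le2^{k+14}\epsilon$ and $n\ge2^{-k-17}\kappa$. This gives $Q\ge c_{d,k}H\kappa^{(d+k)/2}\epsilon^{-2}$, with $c_{d,0}\ge(c_2/d^3)^d$. ∎

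## F Limitations and Future Work

The bounds match for fixed $d$ and $k$, up to logarithms whose exponents grow with $d+k$. For evaluation with growing $d$, they differ by a factor $(d\log(H/\epsilon))^{O(d)}$. We assume exactly linear kernels, and condition (S) bounds the span for every policy in the class, not only for an optimal one. The hard instances have large state spaces and no uniform positive lower bound on transition probabilities. They do not limit tabular methods whose cost may depend on $|\mathcal S|$.

Given the design and the nets, which require no simulation, Algorithms 1 and 2 take time polynomial in $H/\epsilon$ for fixed dimensions, apart from solver calls. We have not analyzed the cost of constructing the design. The solver in Algorithm 2 must handle a distribution over kernels, which is more than a single-kernel policy oracle provides, and the output is a mixture. Algorithm 3 enumerates hypotheses and is efficient only in samples. Its optimal dependence on the horizon and on the critic class remains open.
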